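# Finite-sample bounds for the logistic approximation to the Poisson transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise-contrastive estimation fits an unnormalised model by a logistic regression of $n$ data points against $m$ reference points. Barthelmé and Chopin showed, through the Poisson transform, that the estimator tends to the maximum likelihood estimator as $m\to\infty$, for a fixed IID dataset and a bounded finite-dimensional model. We replace this limit by bounds on the log-likelihood lost, valid for finite $n$ and $m$, for irregular and infinite-dimensional models, and for Markov data. In a well-specified model of effective dimension $d$, with importance weights at most $B$, the loss is $O(d\sqrt{Bn/m})$, and $O(dBn/m)$ if the model is log-linear. No procedure with the same input can improve either order. In smooth parametric models the weights need no bound or moment condition: $m/n\to\infty$ gives efficiency for every positive reference density. Finally, we prove that the semi-parametric estimator proposed for Markov chains is within $O_P(m^{-1/2})$ of maximum likelihood, although it has $n$ normalising constants to estimate.

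---

A model is unnormalised when its density is known only up to a factor that depends on the parameters. Noise-contrastive estimation (NCE; Gutmann and Hyvärinen, 2012) treats that factor as the intercept of a logistic regression, which is trained to separate the data from simulated reference points. Barthelmé and Chopin (2015) showed that the logistic likelihood approximates a Poisson process likelihood, the *Poisson transform*, whose maximiser is the maximum likelihood estimator (MLE). Their main convergence result (Theorem 8 of the arXiv version) says that, for fixed data, NCE tends to the MLE as the number $m$ of reference points grows.

That theorem does not say how large $m$ should be. It also requires IID data, a finite-dimensional parameter, and a model density bounded above and below by multiples of the reference density. The applications in the same paper involve Markov chains and unknown functions, and so fall outside it.

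Section 2 writes the error of the logistic approximation as the log-likelihood of an experiment that carries little information. Section 3 uses this to bound the difference between NCE and the MLE, gives matching lower bounds, and treats unbounded weights and non-IID data. Section 4 contains examples. The longer proofs are in the Appendix.

## 1 Relation to prior work

The closest work is Riou-Durand and Chopin (2018). For fixed $n$ they prove consistency under weak conditions, and the rate $m^{-1/2}$ in smooth parametric models whose importance weights have a second moment. They also prove a central limit theorem when $m/n$ has a finite limit, and show that NCE then has a smaller variance than Monte Carlo maximum likelihood (MC-MLE; Geyer, 1994). Their limit theorems allow dependent reference points, which ours do not.

Ryu et al. (2025) give finite-sample bounds on the distance to the true parameter in bounded exponential families. Yu et al. (2024) compare the gradients of NCE and of the likelihood. Micaletto (2026) gives sharp finite-sample bounds when the only unknowns are normalising constants. For conditional models on finite spaces, Ma and Collins (2018) prove efficiency by letting first $n$ and then $m/n$ grow, either for a ranking loss or for self-normalised models. Fithian and Hastie (2013) and Wang (2020) study related limits of imbalanced logistic regression. We know of no earlier finite-sample comparison of NCE with the MLE in general models, and no efficiency proof for the semi-parametric estimator.

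Several of our tools are borrowed. That logistic regression is a Poisson likelihood conditioned on the pooled points is classical (Diggle and Rowlingson, 1994; Baddeley et al., 2014). Our treatment of the likelihood by Hellinger brackets follows Birgé and Massart (1993), Wong and Shen (1995) and van de Geer (2000). The lower bounds use Assouad's method, with the base measure as the unknown, as in Kong et al. (2003) and Micaletto (2026). The proof of Theorem 6 uses a least favourable direction, as in Mammen and van de Geer (1997).

## 2 The error of the logistic approximation

### 2.1 Background and notation

We observe $y_1,\dots,y_n\in\Omega$. Each $y_t$ has a context $x_t$, which is a fixed covariate, or a function of the past such as $y_{t-1}$, or is absent in the IID case. The model is $p_\theta(y|x)\propto\exp f_\theta(y|x)$, where $\theta$ ranges over an arbitrary set $\Theta$ and $f_\theta=-\infty$ is allowed. We call it *log-linear* if $\Theta$ is a convex subset of a vector space, of any dimension, and $f_\theta$ is affine in $\theta$. The data *come from the model* if, given the past, $y_t$ has density $p(\cdot|x_t)$, where $p=p_{\theta^\star}$ and $\theta^\star\in\Theta$.

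Let $q>0$ be the reference density and $k=m/n$. In the IID case we draw $m$ points from $q$. Otherwise we draw $k$ points from $q(\cdot|x_t)$ for each $t$. The draws are independent given the data. For a function $g(x,y)$, write $\sum_S g$ and $\sum_R g$ for its sums over the data and over the reference points, and put

$$\langle g\rangle=\sum_{t=1}^n\int g(x_t,y)\,dy,\qquad h^2(\lambda,\lambda')=\frac1n\big\langle(\sqrt\lambda-\sqrt{\lambda'})^2\big\rangle .$$

Given the data, $\sum_Rg$ has mean $\langle kqg\rangle$.

An *intensity* is a function $\lambda=\exp\{f_\theta+\chi(x)\}$. In the IID case $\chi$ is a scalar $\nu$. The log-likelihood, its Poisson transform and the logistic log-likelihood are

$$\mathcal L(\theta)=\sum_S\log p_\theta,\qquad \mathcal M(\lambda)=\sum_S\log\lambda-\langle\lambda\rangle,\qquad \mathcal R^m(\lambda)=\sum_S\log\frac{\lambda}{\lambda+kq}+\sum_R\log\frac{kq}{\lambda+kq}.$$

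Every intensity has the form $c(x)p_\theta$, and

$$\mathcal M(cp_\theta)=\mathcal L(\theta)+\sum_t\{\log c(x_t)-c(x_t)\}\le\mathcal L(\theta)-n, \tag{1}$$

with equality for $c=1$. So if $\hat\theta$ is the MLE, $\hat\lambda=p_{\hat\theta}$ maximises $\mathcal M$. This is the equivalence proved by Barthelmé and Chopin.

The NCE estimator $\tilde\lambda$, with parameter $\tilde\theta$, maximises $\mathcal R^m$ over a set of intensities that contains every $p_\theta$. We measure its error by the *likelihood gap*

$$G=\mathcal L(\hat\theta)-\mathcal L(\tilde\theta).$$

We assume throughout that the maximisers exist, that $\mathcal L(\hat\theta)$ is finite, and that suprema are measurable. The positive constants $c,C$ may change from line to line.

### 2.2 The error as a likelihood

Define

$$\ell_\lambda=\log\Big(1+\frac{\lambda}{kq}\Big),\qquad \mathcal P(\lambda)=\sum_{S\cup R}\ell_\lambda-\langle\lambda\rangle .$$

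**Lemma 1.** *We have $\mathcal M=\mathcal R^m+\mathcal P+\sum_S\log(kq)$, and*

$$G\le\mathcal M(\hat\lambda)-\mathcal M(\tilde\lambda)\le\mathcal P(\hat\lambda)-\mathcal P(\tilde\lambda). \tag{2}$$

*If the model is log-linear, every intensity satisfies*

$$nh^2(\hat\lambda,\lambda)\le\mathcal M(\hat\lambda)-\mathcal M(\lambda). \tag{3}$$

*Proof.* Expanding the logarithms gives the identity. Then (2) follows from (1) and $\mathcal R^m(\tilde\lambda)\ge\mathcal R^m(\hat\lambda)$. In a log-linear model $(\lambda\hat\lambda)^{1/2}$ is an intensity, so

$$\mathcal M(\hat\lambda)\ge\mathcal M\big((\lambda\hat\lambda)^{1/2}\big)=\tfrac12\{\mathcal M(\lambda)+\mathcal M(\hat\lambda)+nh^2(\hat\lambda,\lambda)\}.\qquad\square$$

Up to a constant, $\mathcal P$ is the Poisson log-likelihood of the pooled, unlabelled points, with intensity $\lambda+kq$. Where the intensities are at most $Bq$, adding $kq$ multiplies squared Hellinger distances by at most $B/k$. Our bounds come from this contraction.

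### 2.3 Effective dimension

In the IID case let $\Lambda=\{cp_\theta:\theta\in\Theta,\ 1/2\le c\le2\}$. A bracket is the set of functions lying between two non-negative functions $\lambda^-\le\lambda^+$, and its size is $h(\lambda^-,\lambda^+)$. Let $\mathcal N(u,\delta)$ be the number of brackets of size at most $u$ needed to cover any $h$-ball of radius $\delta$ in $\Lambda$. We make the usual entropy assumption of likelihood theory.

**(E)** The elements of $\Lambda$ are bounded by an integrable function $F$. There is a non-decreasing $\varphi$, with $\varphi(\delta)/\delta$ non-increasing, such that

$$\int_0^\delta\sqrt{1+\log\mathcal N(u,\delta)}\,du\le\varphi(\delta)<\infty\qquad\text{for all }\delta>0.$$

For $N>0$ let $\varepsilon_N$ solve $\varphi(\varepsilon)=\sqrt N\varepsilon^2$. This is the standard Hellinger rate for the MLE with $N$ observations. We call $D_N=N\varepsilon_N^2$ the *effective dimension*. Since $D_N=\{\varphi(\varepsilon_N)/\varepsilon_N\}^2=\sqrt N\varphi(\varepsilon_N)$ and $\varepsilon_N$ decreases with $N$,

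$$D_N\ge1,\qquad D_N\text{ is non-decreasing},\qquad D_N/\sqrt N\text{ is non-increasing}. \tag{4}$$

If $\mathcal N(u,\delta)\le(C\delta/u)^d$, we can take $D_N$ of order $d$. If $\log\mathcal N(u,\delta)\le Cu^{-a/s}$ with $s>a/2$, as for $s$-smooth functions of $a$ variables, we can take $D_N$ of order $N^{a/(2s+a)}$.

## 3 Bounds on the likelihood gap

### 3.1 The IID case

Here $\tilde\lambda$ is the ordinary NCE estimator, obtained by maximising over $(\theta,\nu)\in\Theta\times\mathbb R$. Choose any level $B\ge1$, and put

$$A=\{F\le Bq\},\qquad T=\sum_{S\cup R}1_{A^c}\,\ell_F+\langle 1_{A^c}F\rangle .$$

The term $T$ accounts for the region where the weights may exceed $B$. It is zero if $F\le Bq$ everywhere.

**Theorem 2.** *There are universal constants $C_0,C$ such that, under (E), if $m\ge C_0Bn$ and $z>0$, then*

$$\min(G,n)\le C(\Gamma+T)$$

*with probability at least $1-e^{-z}$, where $\Gamma$ is as follows.*

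| | any model | log-linear model |
|---|---|---|
| any fixed data | $n\sqrt{B/m}\,(D_1+z)+Bn^2/m$ | $(Bn/m)(D_{m/B}+n+z)$ |
| data from the model | $\sqrt{Bn/m}\,(D_n+z)$ | $(Bn/m)(D_{m/B}+z)$ |

*In the first row only the reference points are random.*

The proof is in Appendix B.1. We note three consequences.

First, the top left entry contains the theorem of Barthelmé and Chopin. They assume that $\Theta\subset\mathbb R^d$ is bounded, that $|f_\theta-\log q|$ is bounded, and that $f_\theta$ is Lipschitz in $\theta$ with a $q$-integrable constant. This gives $T=0$ for some $B$, and $\mathcal N(u,\delta)\le(C/u)^{2d+2}$ for $u\le 1$, because $h^2$ is bounded by the $L^1$ distance. Taking $z=2\log m$, the Borel–Cantelli lemma gives $G\to0$ almost surely. Their assumption of a well-separated maximum then gives $\tilde\theta\to\hat\theta$.

Second, let the data come from the model, with $T=0$. The usual bound on $\mathcal L(\hat\theta)-\mathcal L(\theta^\star)$ is of order $D_n$, and the bound on $G$ is smaller by a factor $\sqrt{Bn/m}$. If $D_n$ is bounded, NCE therefore maximises the true likelihood up to $o_P(1)$ as soon as $m/n\to\infty$. No differentiability is needed. For instance, this holds for the change-point model $f_\theta(y)=1\{y\le\theta\}$ on $[0,1]$, with $\theta\in[1/4,3/4]$ and uniform $q$, where $\mathcal N(u,\delta)\le(C\delta/u)^3$.

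Third, if the model is also log-linear, (3) gives $h(p_{\tilde\theta},p_{\hat\theta})=O_P(\varepsilon_{m/B})$. Thus NCE approaches the MLE at the rate at which an MLE based on $m/B$ observations approaches the truth.

### 3.2 Lower bounds

Call a *sampling procedure* any rule, possibly randomised, whose only input is the function $\theta\mapsto f_\theta(u)-\log q(u)$ for each data point $u$ and each reference point $u$. NCE and MC-MLE are sampling procedures, whereas numerical quadrature is not. For such a rule, $G$ denotes the likelihood gap of its output.

**Theorem 3.** *There are universal constants $c,C>0$ with the following property. Let $d\ge1$, $B\ge1$, $n\ge Cd\log(2d)$ and $m\ge Bn$. There are two finite families of IID problems, each problem having data from the model, $F\le15Bq$ and $\sup_ND_N\le Cd$, such that every sampling procedure satisfies:*

*(a) $G\ge cd\sqrt{Bn/m}$ with probability at least $1/16$, on some problem of the first family;*

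*(b) $G\ge cdBn/m$ with probability at least $1/16$, on some problem of the second family, whose models are log-linear.*

The proof is in Appendix B.2. For bounded effective dimension, the second row of Theorem 2 is therefore optimal jointly in $d$, $B$, $n$ and $m$. In particular, the square root in the general bound cannot be removed.

### 3.3 Unbounded weights

In smooth parametric models we can dispense with both $B$ and $T$.

**Theorem 4.** *Let $\Theta\subset\mathbb R^d$ be compact and convex. Let the data be IID from an identifiable model, with $\theta^\star$ in the interior of $\Theta$ and non-singular Fisher information at $\theta^\star$. Suppose that $f_\theta(y)$ is twice continuously differentiable in $\theta$, and that*

$$F=\sup_\theta e^{f_\theta},\qquad \kappa=\sup_\theta\big(1+\|\nabla f_\theta\|^2+\|\nabla^2f_\theta\|\big)$$

*satisfy $\int\kappa^2F<\infty$. For any reference density $q>0$, put*

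$$\eta(k)=\int\frac{\kappa^2F^2}{F+kq}.$$

*If $n\to\infty$ and $k=m/n\to\infty$, then*

$$\sqrt n\,\|\tilde\theta-\hat\theta\|=O_P\big(\sqrt{\eta(k)}\big),\qquad G=O_P(\eta(k)).$$

The proof is in Appendix B.3. By dominated convergence $\eta(k)\to0$. So NCE is asymptotically efficient for every positive $q$, however slowly $m/n$ diverges. Divergence is needed: for $q=p$ and fixed $k$, the asymptotic variance is $1+1/k$ times that of the MLE (Riou-Durand and Chopin, 2018, Proposition 4).

If $\int\kappa^2F^\alpha q^{1-\alpha}<\infty$ for some $\alpha\in(1,2]$, then $\eta(k)=O(k^{1-\alpha})$. The case $\alpha=2$ gives the rate $m^{-1/2}$, now with $n$ growing. The condition $\int\kappa^2F<\infty$ holds in any exponential family for which $\Theta$ lies in the interior of the natural parameter space.

### 3.4 The non-IID case

Now let $\Lambda$ be a fixed set of intensities $\exp(f_\theta+\chi)$ that contains every $p_\theta$, and let $\tilde\lambda$ maximise $\mathcal R^m$ over $\Lambda$. This is the semi-parametric regression of Barthelmé and Chopin, in its constrained form.

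Since $h$ now depends on the data, we let $\mathcal N(u,\delta)$ be the number of brackets needed to cover all of $\Lambda$, each with $\sup_x\int(\sqrt{\lambda^+}-\sqrt{\lambda^-})^2dy\le u^2$. In (E), $F(\cdot|x)$ must be integrable for each $x$.

**Theorem 5.** *Assume (E), and that $\int\lambda(y|x)\,dy\le V$ for all $x$ and all $\lambda\in\Lambda$. There are constants $C_0,C$, depending only on $V$, such that if $m\ge C_0Bn$ and $z>0$, then with probability at least $1-e^{-z}$*

$$G\le\mathcal M(\hat\lambda)-\mathcal M(\tilde\lambda)\le C(\Gamma+T),$$

*with $\Gamma$ as in Theorem 2.*

The proof is in Appendix B.1. The chain need not be stationary or ergodic.

The effective dimension in Theorem 5 includes that of the class of functions $\chi$. When $\theta$ is finite-dimensional and the model is smooth in $x$, we can remove this cost. Assume that:

1. The contexts lie in a cube of $\mathbb R^a$, $\Omega$ has finite measure, and $f_\theta(y|x)=\theta^\top U(x,y)$, with $\Theta\subset\mathbb R^d$ compact and convex.
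2. For an integer $s>a/2$, the functions $U$ and $\log q$ and their derivatives in $x$ up to order $s$ are bounded.
3. $\Lambda=\{\exp(f_\theta+\chi):\theta\in\Theta,\ \|\chi\|_{\mathcal H}\le\rho\}$, where $\mathcal H$ is the $L^2$ Sobolev space of order $s$. Here $\rho\ge1+\sup_\theta\|\chi_\theta\|_{\mathcal H}$ and $\chi_\theta(x)=-\log\int e^{f_\theta(y|x)}dy$.
4. The data come from the model. With probability tending to one, the smallest eigenvalue of $n^{-1}\sum_t\mathrm{Cov}_{\theta^\star}(U|x_t)$ exceeds a fixed positive constant.

**Theorem 6.** *Under these assumptions there is a constant $k_0$ such that, as $n\to\infty$ with $k=k_n\ge k_0$,*

$$\tilde\theta-\hat\theta=O_P(m^{-1/2}).$$

*In particular, $\sqrt n(\tilde\theta-\hat\theta)\to0$ in probability whenever $k\to\infty$.*

The proof is in Appendix B.4.

## 4 Applications

### 4.1 A toy example

Theorem 4 implies that NCE can need fewer simulations than MC-MLE by an arbitrary power of $n$. Take $\Omega=(0,2]$, $f_\theta=\theta1_{(0,1]}$, $\Theta=[-1,1]$ and $\theta^\star=0$. For $\beta>1$, let $q(y)=(\beta+1)y^\beta/2$ on $(0,1]$ and $q(y)=1/2$ on $(1,2]$.

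With probability tending to one, the MC-MLE equals $\hat\theta+\log(\hat Z_2/\hat Z_1)$, where $\hat Z_1$ and $\hat Z_2$ are the averages of $1_{(0,1]}/q$ and $1_{(1,2]}/q$ over the reference points. The summands of $\hat Z_2$ are bounded. Those of $\hat Z_1$ have a Pareto tail of index $1+1/\beta$. By the stable central limit theorem, $m^{1/(\beta+1)}\log(\hat Z_2/\hat Z_1)$ has a non-degenerate limit.

So the MC-MLE is within $o_P(n^{-1/2})$ of the MLE exactly when $m/n^{(\beta+1)/2}\to\infty$. For NCE, $m/n\to\infty$ is enough for every $\beta$.

### 4.2 Spatial Markov chains

Barthelmé and Chopin simulate a chain on $[-1,1]$ with $U(x,y)=(y,-(y-x)^2/2)$ and uniform $q$, and observe that semi-parametric NCE is nearly as accurate as the MLE. The conditional covariance of $U$ is positive definite and continuous in $x$, so Theorem 6 applies with any $s\ge1$. The Monte Carlo error is at most of order $k^{-1/2}$ times the statistical error $n^{-1/2}$, in agreement with their observation.

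For a non-parametric chain on the unit square, let $f$ range over a ball of $C^s([0,1]^4)$, with $s\ge3$ an integer. Let $\chi$ range over a ball of $C^s([0,1]^2)$ large enough to contain the normalising functions, and let $q$ be uniform. For $k$ above a constant, Theorem 5 and (3) give

$$h^2(p_{\tilde\theta},p_{\hat\theta})=O_P\big(m^{-s/(s+2)}\big).$$

The standard bound on the squared error of the MLE itself is $n^{-s/(s+2)}$.

## 5 Discussion

For data from the model, the accuracy of the logistic approximation is governed by the number of reference points per observation. This remains true in irregular models, in infinite dimension and for Markov chains.

Some questions remain. Our lower bounds concern the second row of Theorem 2 with bounded effective dimension. We have not shown that the first row, the factor $D_{m/B}$ in infinite dimension, or the rate in Theorem 4 is optimal. We have also not treated reference points generated by MCMC, or a smoothing parameter chosen from the data.

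## Appendix A. A maximal inequality

For a finite sequence $X=(X_i)$ adapted to a filtration $(\mathcal F_i)$, and $b>0$, put

$$Z(X)=\sum_i\big(X_i-\mathbb E[X_i|\mathcal F_{i-1}]\big),\qquad \|X\|_b^2=2b^2\sum_i\mathbb E\big[e^{|X_i|/b}-1-|X_i|/b\,\big|\,\mathcal F_{i-1}\big].$$

The quantity $\|X\|_b$ is non-increasing in $b$. If all $|X_i|\le b$, then $\|X\|_b^2\le2\sum_i\mathbb E[X_i^2|\mathcal F_{i-1}]$.

We use the following case of van Handel (2011, Proposition A.2), applied to both signs. It extends van de Geer (2000, Theorem 8.13).

**Proposition 7.** *Let $\mathcal X$ be a family of adapted sequences. Suppose that, for each $u>0$, it splits into $N(u)$ non-random parts, each lying between adapted sequences $X^-\le X^+$ with $\|X^+-X^-\|_b\le u$. There is a universal $K\ge1$ such that, if*

$$K\int_0^\sigma\sqrt{1+\log N(u)}\,du\le\sigma^2/b,$$

*then*

$$\mathbb P\big(\exists X\in\mathcal X:\ \|X\|_b\le\sigma,\ |Z(X)|\ge\sigma^2/b\big)\le4\exp\{-\sigma^2/(Kb)^2\}.$$

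**Lemma 8.** *Assume (E) and fix $\lambda_0\in\Lambda$. For functions $0\le\lambda\le F$, let $X^\lambda$ be adapted sequences, non-decreasing in $\lambda$, with $X^{\lambda_0}=0$ and*

$$\|X^\lambda-X^{\lambda'}\|_b^2\le v\,h^2(\lambda,\lambda').$$

*Let $0<N\le v/b^2$. With probability at least $1-e^{-z}$, for all $\lambda\in\Lambda$,*

$$|Z(X^\lambda)|\le C\sqrt{v/N}\,\{Nh^2(\lambda,\lambda_0)+D_N+z\}.$$

*Proof.* We may increase $b$ to $\sqrt{v/N}$, and truncate all brackets at $F$. For $j\ge0$ put

$$\delta_j^2=4^j(D_N+z+2)/N,\qquad \sigma_j=K\sqrt v\,\delta_j.$$

We apply Proposition 7 to the ball of radius $\delta_j$ around $\lambda_0$ in the IID case, and to all of $\Lambda$ otherwise. By monotonicity in $\lambda$ we can take $N(u)=\mathcal N(u/\sqrt v,\delta_j)$. Since $\delta_j\ge\varepsilon_N$, we have $\varphi(\delta_j)\le\delta_j\sqrt{D_N}\le\sqrt N\delta_j^2$. The integrand below is non-increasing, so

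$$K\int_0^{\sigma_j}\sqrt{1+\log N(u)}\,du\le K^2\sqrt v\,\varphi(\delta_j)\le K^2\sqrt{vN}\,\delta_j^2=\sigma_j^2/b.$$

Hence, outside an event of probability $4e^{-N\delta_j^2}$, the inequality $h(\lambda,\lambda_0)\le\delta_j$ implies $|Z(X^\lambda)|\le K^2\sqrt{vN}\delta_j^2$. These probabilities sum to less than $e^{-z}$. For a given $\lambda$, the smallest admissible $j$ has $\delta_j^2\le\delta_0^2+4h^2(\lambda,\lambda_0)$, which gives the result. $\square$

## Appendix B. Proofs of the theorems

### B.1 Upper bounds (Theorems 2 and 5)

We treat both theorems together. In the IID case $V=2$, and we assume $\tilde\lambda\in\Lambda$ until the last step. We use Lemma 8 a bounded number of times. Since $D_N\ge1$, the union bound only changes the constants. Write $G'=\mathcal M(\hat\lambda)-\mathcal M(\tilde\lambda)$, which is finite by (2).

**Splitting the error.** Write $\mathcal P=Z_R+Q+\mathcal P_{\rm out}$, where

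$$Z_R(\lambda)=\sum_R1_A\ell_\lambda-\langle1_Akq\ell_\lambda\rangle,\qquad Q(\lambda)=\sum_S1_A\ell_\lambda+\langle1_A(kq\ell_\lambda-\lambda)\rangle .$$

The remaining term is $\mathcal P_{\rm out}(\lambda)=\sum_{S\cup R}1_{A^c}\ell_\lambda-\langle1_{A^c}\lambda\rangle$, and it varies by at most $T$ over $\Lambda$. On $A$, for $0\le\lambda,\lambda'\le F$,

$$|\ell_\lambda-\ell_{\lambda'}|\le\frac{|\lambda-\lambda'|}{kq}\le\frac Bk,\qquad \frac{(\lambda-\lambda')^2}{kq}\le\frac{4B}{k}(\sqrt\lambda-\sqrt{\lambda'})^2. \tag{5}$$

**The reference points.** Condition on the data, and apply Lemma 8 to the values of $1_A(\ell_\lambda-\ell_{\lambda_0})$ at the reference points. By (5) we can take $b=B/k$ and $v=8nB/k$. For $N\le m/B$ this gives

$$|Z_R(\lambda)-Z_R(\lambda_0)|\le Cn\sqrt{\frac{B}{mN}}\,\{Nh^2(\lambda,\lambda_0)+D_N+z\}. \tag{6}$$

Taking $\lambda_0=\hat\lambda$ and $N=cm/B$, with $c$ small enough,

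$$|Z_R(\lambda)-Z_R(\hat\lambda)|\le\frac n{100}h^2(\lambda,\hat\lambda)+C\frac Bk(D_{m/B}+z). \tag{7}$$

In a log-linear model, (2), (3) and (7) therefore give

$$0.99\,G'\le C\frac Bk(D_{m/B}+z)+|Q(\hat\lambda)-Q(\tilde\lambda)|+T. \tag{8}$$

**Fixed data.** The first term of $Q$ lies in $[0,nB/k]$. Since $w-w^2/2\le\log(1+w)\le w$ for $w\ge0$, the second lies in $[-VnB/(2k),0]$. Thus

$$|Q(\lambda)-Q(\lambda')|\le(1+V/2)\,nB/k. \tag{9}$$

The top right entry of the table follows from (8) and (9). The top left entry follows from (2), (9) and (6), with $\lambda_0=\hat\lambda$, $N=1$ and $h^2\le V+1$.

**Data from the model: the term $Q$.** With $g=1_A(\ell_\lambda-\ell_p)$,

$$Q(\lambda)-Q(p)=\Big\{\sum_Sg-\langle gp\rangle\Big\}+\big\langle g(p+kq)-1_A(\lambda-p)\big\rangle.$$

Lemma 8 applies to the first term with $b=B/k$, $v=8n(B/k)^2$ and $N=n$, by (5) and because $p\le Bq$ on $A$.

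For the second term put $\alpha=p+kq$ and $\beta=\lambda+kq$. On $A$ the integrand is $-\{\alpha\log(\alpha/\beta)-\alpha+\beta\}$. By Taylor's formula its absolute value is at most $(\lambda-p)^2/(2kq)$. Using (5) again, we obtain

$$|Q(\lambda)-Q(p)|\le C\frac Bk\{nh^2(\lambda,p)+D_n+z\}. \tag{10}$$

Adding (6), with $\lambda_0=p$ and $N=n$,

$$|\mathcal P(\lambda)-\mathcal P(p)|\le C\sqrt{B/k}\,\{nh^2(\lambda,p)+D_n+z\}+T. \tag{11}$$

**Data from the model: the likelihood.** Put $\bar\lambda=(\lambda+p)/2$, and let $X^\lambda$ be the values of $\frac12\log(\bar\lambda/p)$ at the data. For $w\ge0$ we have $2(e^w-1-w)\le(e^w-1)^2$. For $w=\frac12|\log\{(\lambda+p)/(\lambda'+p)\}|$,

$$p\,(e^w-1)^2\le\big(\sqrt{\lambda+p}-\sqrt{\lambda'+p}\big)^2\le(\sqrt\lambda-\sqrt{\lambda'})^2.$$

So Lemma 8 applies with $b=1$ and $v=n$. Taking $N=cn$ with $c$ small gives

$$|Z(X^\lambda)|\le nh^2(\lambda,p)/64+C(D_n+z).$$

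Now $\mathcal M$ is concave in $\lambda$. Also $\alpha\log(\alpha/\beta)-\alpha+\beta\ge(\sqrt\alpha-\sqrt\beta)^2$ for all $\alpha,\beta\ge0$, and $h(\bar\lambda,p)\ge h(\lambda,p)/4$. Hence

$$\begin{aligned}\mathcal M(\lambda)-\mathcal M(p)&\le2\{\mathcal M(\bar\lambda)-\mathcal M(p)\}\\&\le4Z(X^\lambda)-2nh^2(\bar\lambda,p)\\&\le-\frac n{16}h^2(\lambda,p)+C(D_n+z).\end{aligned} \tag{12}$$

By the definitions of the two estimators, $\mathcal M(\hat\lambda)\ge\mathcal M(p)$ and $\mathcal M(\tilde\lambda)-\mathcal M(p)\ge\mathcal P(\tilde\lambda)-\mathcal P(p)$. Choose $C_0$ so that the factor $C\sqrt{B/k}$ in (11) is at most $1/32$. Then (11) and (12) give

$$nh^2(\hat\lambda,p)+nh^2(\tilde\lambda,p)\le C(D_n+z+T).$$

Inserting this in (11) and using (2) gives the bottom left entry. Inserting it in (10), and using (8) and $D_n\le D_{m/B}$, gives the bottom right entry. This proves Theorem 5.

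**The free intercept.** Consider the IID case, and take $C_0\ge100$. By (7), (9) and $h^2(\lambda,\hat\lambda)\le3$, the function $\mathcal P$ varies over $\Lambda$ by at most

$$0.1\,n+C'\{(B/k)(D_{m/B}+z)+T\}$$

for a universal $C'$. By (4), each of the four values of $\Gamma$ is at least $(B/k)(D_{m/B}+z)$.

There is nothing to prove unless $C(\Gamma+T)<n$. In that case, if $C$ is large enough, $\mathcal P$ varies over $\Lambda$ by less than $0.19n$. By (1), $\mathcal M(cp_\theta)\le\mathcal M(p_\theta)-0.19n$ for $c=1/2$ and $c=2$. So $\mathcal R^m(cp_\theta)<\mathcal R^m(p_\theta)$ for these two values, whenever $\mathcal R^m(p_\theta)$ is finite. Since $\mathcal R^m(cp_\theta)$ is concave in $\log c$, the same holds for all $c\notin[1/2,2]$. Therefore $\tilde\lambda\in\Lambda$, which proves Theorem 2. $\square$

### B.2 Lower bounds (Theorem 3)

**The families.** Let $\Omega=[0,B]$ and $q=1/B$, with $f_\theta=-\infty$ outside $[0,1]$. The problems are indexed by $\omega\in\{-1,1\}^d$. In problem $\omega$, the interval $[0,1]$ contains disjoint cells $I_{j\pm}$, $j\le d$, of lengths $w(1\pm\gamma\omega_j)$, where $\gamma^2=B/(240mw)$.

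- In the first family, $w=1/(12n)$, $\Theta=\{-1,1\}^d$ and $\theta^\star=(1,\dots,1)$. We set $f_\theta=\pm\theta_j$ on $I_{j\pm}$, and $f_\theta=0$ on the rest of $[0,1]$. Here $\gamma^2=Bn/(20m)\le1/20$.
- In the second family, $w=1/(2d)$, $\Theta=[-1,1]^{2d}$ and $\theta^\star=0$. We set $f_\theta=\theta_{j\pm}$ on $I_{j\pm}$. Here $\gamma^2\le1/120$.

In the first family the normalising constant is

$$\mathcal Z(\theta)=1+2w\sum_j(\cosh1-1+\gamma\omega_j\theta_j\sinh1)\in[1,e].$$

In both families $p_\theta\le e^2$, so we can take $F=2e^21_{[0,1]}\le15Bq$.

The elements of $\Lambda$ are constant on each of at most $2d+1$ sets that partition $[0,1]$. Take as coordinates the square roots of their masses on these sets. Then $h$ is the Euclidean distance and brackets are boxes. Counting the cubes of diameter $u\le\delta$ in a grid that meet a ball gives $\mathcal N(u,\delta)\le(C\delta/u)^{2d+1}$. Thus $D_N\le Cd$.

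**Testing $\omega$.** A sampling procedure sees only which cell, or which of the two remaining regions, contains each point. Let $\omega$ and $\omega'$ differ only in coordinate $j$.

For one reference point, the squared Hellinger distance between the two laws of this label is at most $4w\gamma^2/B$. For one data point it is at most $4ew\gamma^2$. Indeed, this bound holds for the unnormalised masses. Normalising two measures of masses $\mathcal Z,\mathcal Z'\ge1$ divides their squared distance by at least $\sqrt{\mathcal Z\mathcal Z'}$.

The squared distance for the whole input is therefore at most $4w\gamma^2(m/B+en)\le1/16$, and the total variation distance is at most $1/4$.

Let $\hat\omega_j$ be any guess computed from the labels and the procedure's output. Let $E_j$ be an event determined by the labels, with probability at least $1/2$ in every problem. Then

$$\mathbb P_\omega(E_j,\ \hat\omega_j\ne\omega_j)+\mathbb P_{\omega'}(E_j,\ \hat\omega_j\ne\omega'_j)\ge\tfrac12-\tfrac14.$$

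Let $J$ count the $j$ for which $E_j$ holds and $\hat\omega_j\ne\omega_j$. Averaging over $\omega$ shows that $\mathbb E_\omega J\ge d/8$ for some $\omega$. As $J\le d$, this gives $\mathbb P_\omega(J\ge d/16)\ge1/16$. It remains to bound $G$ below by a multiple of $J$.

**First family.** Let $E_j$ be the event that $I_{j+}\cup I_{j-}$ contains no data point. Its complement has probability at most $2enw<1/2$. Put $\hat\omega_j=-\tilde\theta_j$.

Flip the $J$ coordinates of $\tilde\theta$ that are counted by $J$. This leaves $f_\theta$ unchanged at the data and lowers $\mathcal Z$ by $4w\gamma J\sinh1$. Hence

$$G\ge4nw\gamma J\sinh(1)/e\ge cJ\sqrt{Bn/m}.$$

**Second family.** Let $n_{j\pm}$ be the numbers of data points in the cells. For every $j$, let $E_j$ be the event that all $2d$ counts lie in $[nw/2,2nw]$. By Chernoff's bound and $n\ge Cd\log(2d)$, it has probability at least $1/2$.

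On this event $\log\{n_{j\pm}/(n|I_{j\pm}|)\}\in[-1,1]$, so the MLE reproduces the empirical cell frequencies. Let $\hat a_j$ and $\tilde a_j$ be the conditional probabilities of $I_{j+}$ given $I_{j+}\cup I_{j-}$ under $\hat\theta$ and $\tilde\theta$. The chain rule for Kullback–Leibler divergence and Pinsker's inequality give

$$G\ge2nw\sum_j(\hat a_j-\tilde a_j)^2.$$

The logits of $\hat a_j$ and $\tilde a_j$ lie in $[-3,3]$, and their difference is

$$\zeta_j-\omega_j\log\frac{1+\gamma}{1-\gamma},\qquad\text{where }\ \zeta_j=\log\frac{n_{j+}}{n_{j-}}-\tilde\theta_{j+}+\tilde\theta_{j-}.$$

Let $\hat\omega_j$ be the sign of $\zeta_j$, with $\hat\omega_j=1$ if $\zeta_j=0$. When $\hat\omega_j\ne\omega_j$, the logits differ by at least $2\gamma$. Hence $G\ge cnw\gamma^2J=c'JBn/m$. $\square$

### B.3 Unbounded weights (Theorem 4)

Constants here depend on the model. Write $\xi=(\theta,\nu)$ and $\lambda_\xi=e^{f_\theta+\nu}$, with $\lambda_{\xi^\star}=p$. Choose a compact interval $I$ such that $\Xi=\Theta\times I$ parametrises all $cp_\theta$ with $1/2\le c\le2$. Put

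$$\psi_\xi=(\nabla f_\theta,1),\qquad \pi_\xi=\frac{\lambda_\xi}{\lambda_\xi+kq},\qquad \pi=\frac F{F+kq}.$$

On $\Xi$ we have $\lambda_\xi\le CF$ and $\pi_\xi\le C\pi$, and

$$\nabla\mathcal P(\xi)=\sum_{S\cup R}\psi_\xi\pi_\xi-n\int\psi_\xi\lambda_\xi .$$

Its mean is $n\int\psi_\xi\pi_\xi(p-\lambda_\xi)$. Since $|p-\lambda_\xi|\le CF\sqrt\kappa\,\|\xi-\xi^\star\|$, the mean has norm at most $Cn\eta\|\xi-\xi^\star\|$, where $\eta=\eta(k)$.

The derivative of $\psi_\xi\pi_\xi$ is $\pi_\xi\nabla\psi_\xi+\pi_\xi(1-\pi_\xi)\psi_\xi\psi_\xi^\top$. So the function and its derivative are both bounded by $H=C\kappa\pi$. For such a class, indexed by a compact convex subset of Euclidean space, the expected supremum of a centred sum of $N$ IID terms is at most $C(N\,\mathbb EH^2)^{1/2}$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Apply this to each sample, and note that

$$n\int\kappa^2\pi^2p+m\int\kappa^2\pi^2q\le Cn\eta.$$

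We obtain, uniformly on $\Xi$,

$$\|\nabla\mathcal P(\xi)\|\le O_P(\sqrt{n\eta})+Cn\eta\|\xi-\xi^\star\|. \tag{13}$$

In particular $\mathcal P$ varies by $o_P(n)$ over $\Xi$. As in the last step of B.1, $\tilde\xi\in\Xi$ with probability tending to one, and then $\mathcal M(\hat\xi)-\mathcal M(\tilde\xi)=o_P(n)$ by (2).

By the uniform law of large numbers, $\{\mathcal M(\xi)-\mathcal M(\xi^\star)\}/n$ converges uniformly to a continuous function whose only maximiser is $\xi^\star$. Thus $\hat\xi$ and $\tilde\xi$ both tend to $\xi^\star$. Likewise $-\nabla^2\mathcal M/n$ converges uniformly to a continuous limit. At $\xi^\star$ this limit is $\int\psi_{\xi^\star}\psi_{\xi^\star}^\top p$, which is positive definite.

So, with probability tending to one, $\mathcal M$ is strongly concave with modulus $cn$ near $\xi^\star$. Since $\nabla\mathcal M(\xi^\star)=O_P(\sqrt n)$, we have $\hat\xi-\xi^\star=O_P(n^{-1/2})$. With $\delta=\|\tilde\xi-\hat\xi\|$, (2) and (13) give

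$$cn\delta^2\le\mathcal M(\hat\xi)-\mathcal M(\tilde\xi)\le\delta\big\{O_P(\sqrt{n\eta})+O_P(\sqrt n\,\eta)+Cn\eta\delta\big\}.$$

As $\eta\to0$, we get $\delta=O_P(\sqrt{\eta/n})$. Substituting this back gives $G=O_P(\eta)$. $\square$

### B.4 The semi-parametric estimator (Theorem 6)

Put $r=n/\sqrt m=\sqrt m/k$ and $\Delta=\hat\theta-\tilde\theta$. We show that $n\|\Delta\|=O_P(r)$. Constants do not depend on $n$ or $k$.

**Preliminary rates.** Balls of $\mathcal H$ are uniformly bounded, and their metric entropy in the supremum norm is $O(u^{-a/s})$ (Birman and Solomjak, 1967). So $q$ and all elements of $\Lambda$ lie between two positive constants, $T=0$ for a constant $B$, and (E) holds. Take $k_0=C_0B$. By (4), $D_{m/B}\le D_1\sqrt m$, so Theorem 5 gives $\mathcal M(\hat\lambda)-\mathcal M(\tilde\lambda)=O_P(r)$.

The densities $p_\theta$ have bounded ratios, so their covariance matrices are comparable. Hence, with probability tending to one, $\mathcal L$ is strongly concave on $\Theta$ with modulus $cn$. Moreover $\nabla\mathcal L(\theta^\star)$ is a martingale with bounded increments. Put

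$$\zeta=\log(\hat\lambda/\tilde\lambda)=\Delta^\top U+\chi_{\hat\theta}-\tilde\chi.$$

These facts, with (2) and (3), give

$$\langle\zeta^2\rangle+n\|\Delta\|^2=O_P(r),\qquad\|\hat\theta-\theta^\star\|=O_P(n^{-1/2}). \tag{14}$$

**A feasible direction.** Let

$$\pi_\lambda=\frac\lambda{\lambda+kq},\qquad w=\hat\lambda(1-\pi_{\hat\lambda}),\qquad \bar U(x)=\frac{\int Uw\,dy}{\int w\,dy}.$$

The weight $w$ is bounded below and has bounded derivatives in $x$ up to order $s$. So there is a constant $C_1$ with $\|\Delta^\top\bar U\|_{\mathcal H}\le\tau:=C_1\|\Delta\|$. By (14), $\tau\le1$ with probability tending to one, and then

$$\big\|(1-\tau)\tilde\chi+\tau\chi_{\hat\theta}-\Delta^\top\bar U\big\|_{\mathcal H}\le(1-\tau)\rho+\tau(\rho-1)+\tau=\rho.$$

This says that $\tilde\lambda e^g\in\Lambda$, where

$$g=\Delta^\top(U-\bar U)+\tau(\chi_{\hat\theta}-\tilde\chi).$$

The set of admissible $(\theta,\chi)$ is convex, so the derivative of $\mathcal R^m$ at $\tilde\lambda$ in direction $g$ is non-positive. With $\tilde\pi=\pi_{\tilde\lambda}$, this reads $\sum_Sg\le\sum_{S\cup R}g\tilde\pi$.

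Since $\hat\lambda$ is normalised, functions of $x$ alone contribute nothing to $\sum_Sg-\langle g\hat\lambda\rangle$. That difference therefore equals $\Delta^\top\nabla\mathcal L(\hat\theta)$, which is non-negative because $\hat\theta$ maximises $\mathcal L$ on the convex set $\Theta$. Combining the two inequalities, and using $kq\tilde\pi=(1-\tilde\pi)\tilde\lambda$,

$$\big\langle g(1-\tilde\pi)(\hat\lambda-\tilde\lambda)\big\rangle\le\Big\{\sum_{S\cup R}g\tilde\pi-\langle g\tilde\pi(p+kq)\rangle\Big\}+\big\langle g\tilde\pi(p-\hat\lambda)\big\rangle. \tag{15}$$

**The right side of (15).** We have $|g|\le C\|\Delta\|$, $\tilde\pi\le C/k$ and $|p-\hat\lambda|\le C\|\hat\theta-\theta^\star\|$. So the last term is $\|\Delta\|\,O_P(\sqrt n/k)$.

If $\Delta\ne0$, the function $kg\tilde\pi/\|\Delta\|$ belongs to the non-random class

$$\big\{k\pi_\lambda(\beta^\top U+\chi):\ \lambda\in\Lambda,\ \|\beta\|\le1,\ \|\chi\|_{\mathcal H}\le C\big\}.$$

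Uniformly in $k$, this class is bounded and has entropy $O(u^{-a/s})$ in the supremum norm. For a sum of $N$ terms, apply Proposition 7 with $b=\sqrt N$ and $\sigma=L\sqrt N$, where $L$ is large. The entropy integral is $O(L\sqrt N)$, so the centred sums are all below $L^2\sqrt N$ with probability at least $1-4e^{-L^2/K^2}$.

Applying this to the data and to the reference points, the term in braces is $\|\Delta\|\,O_P((\sqrt n+\sqrt m)/k)$. The right side of (15) is thus $\|\Delta\|\,O_P(r)$.

**The left side of (15).** Pointwise, $(1-\tilde\pi)(\hat\lambda-\tilde\lambda)=w\zeta+O(\zeta^2)$. For the weight $w$, the function $U-\bar U$ is orthogonal to every function of $x$. Since also $w\ge cp$, Assumption 4 gives

$$\big\langle\Delta^\top(U-\bar U)\,w\zeta\big\rangle=\big\langle\{\Delta^\top(U-\bar U)\}^2w\big\rangle\ge cn\|\Delta\|^2.$$

Because $|\chi_{\hat\theta}-\tilde\chi|\le|\zeta|+C\|\Delta\|$, the other terms on the left are bounded in absolute value by $C\|\Delta\|(\langle\zeta^2\rangle+n\|\Delta\|^2)$. By (14) this is $\|\Delta\|\,O_P(r)$.

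Hence $cn\|\Delta\|^2\le\|\Delta\|\,O_P(r)$, that is, $\|\Delta\|=O_P(m^{-1/2})$. $\square$

## References

Baddeley, A., Coeurjolly, J.-F., Rubak, E. and Waagepetersen, R. (2014). Logistic regression for spatial Gibbs point processes. *Biometrika* 101.

Barthelmé, S. and Chopin, N. (2015). The Poisson transform for unnormalised statistical models. *Statistics and Computing* 25. arXiv:1406.2839.

Birgé, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. *Probability Theory and Related Fields* 97.

Birman, M. S. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik* 2.

Diggle, P. J. and Rowlingson, B. S. (1994). A conditional approach to point process modelling of elevated risk. *Journal of the Royal Statistical Society A* 157.

Fithian, W. and Hastie, T. (2013). Finite-sample equivalence in statistical models for presence-only data. *Annals of Applied Statistics* 7.

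Geyer, C. J. (1994). On the convergence of Monte Carlo maximum likelihood calculations. *Journal of the Royal Statistical Society B* 56.

Gutmann, M. U. and Hyvärinen, A. (2012). Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *Journal of Machine Learning Research* 13.

Kong, A., McCullagh, P., Meng, X.-L., Nicolae, D. and Tan, Z. (2003). A theory of statistical models for Monte Carlo integration. *Journal of the Royal Statistical Society B* 65.

Ma, Z. and Collins, M. (2018). Noise contrastive estimation and negative sampling for conditional models: consistency and statistical efficiency. arXiv:1809.01812.

Mammen, E. and van de Geer, S. (1997). Penalized quasi-likelihood estimation in partial linear models. *Annals of Statistics* 25.

Micaletto, G. (2026). Finite-sample bounds for estimating normalizing constants by classification. arXiv:2610.17403.

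Riou-Durand, L. and Chopin, N. (2018). Noise contrastive estimation: asymptotics, comparison with MC-MLE. arXiv:1801.10381.

Ryu, J. J., Shah, A. and Wornell, G. W. (2025). A unified view on learning unnormalized distributions via noise-contrastive estimation. *ICML*. arXiv:2409.18209.

van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van Handel, R. (2011). On the minimal penalty for Markov order estimation. *Probability Theory and Related Fields* 150. arXiv:0908.3666.

Wang, H. (2020). Logistic regression for massive data with rare events. arXiv:2006.00683.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics* 23.

Yu, P. et al. (2024). "Noisier" noise contrastive estimation is (almost) maximum likelihood. arXiv:2405.16730.
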